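# Minimax Rates for Offline Estimation under Adaptive Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed design, $n$ noisy labels from a class of finite VC dimension can be recovered with $O(\log n)$ errors. When covariates are chosen adaptively, the known general guarantees require finite Littlestone dimension, while the known obstructions concern online prediction or particular estimators. We determine when an estimator that sees the whole sample can retain the fixed-design rate. Error $o(\sqrt n)$ is attainable if and only if the Littlestone dimension is finite, even when the target is fixed and the sampling policy is known. We then introduce the twin dimension, which lies between the VC and Littlestone dimensions. Against an adaptive realizable environment, every binary class has minimax error $O(1)$, $\Theta(\log n)$, $\sqrt n$ up to a factor $\sqrt{\log n}$, or exactly the error of the raw labels. The last case occurs precisely when the twin dimension is infinite. We apply the arguments to unions of intervals, halfspaces, and linear regression.

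## 1 Introduction

An offline estimator receives a complete sample and estimates the regression function at the covariates in that sample. Its in-sample error is a basic quantity in statistics and in sequential decision making. It determines the confidence sets of optimistic bandit algorithms [1] and defines the offline estimation oracles of Foster et al. [2]. On a fixed design, the cumulative error is logarithmic for a VC class under label noise, and is at most $d$ for $d$-dimensional linear regression with unit noise variance.

In sequential applications, each covariate depends on earlier responses. Existing guarantees then use the cardinality of the class, uniform covers, or sequential covers [1, 2, 3]. For binary classes, all of these require finite Littlestone dimension, which excludes even thresholds.

Existing lower bounds do not show that this requirement is necessary. Bounds for online prediction [3, 4] do not apply, because an offline estimator can use later observations to correct earlier labels. Failures of uniform convergence [5, 6] defeat empirical risk minimization (ERM), but leave other estimators available. This leaves open the following question: *which classes retain their fixed-design rate under adaptive designs, and which allow any reduction of the noise?*

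Our lower bounds construct two explanations of the same adaptively collected data. When one explanation has a simple fixed target and the other differs from it only rarely, we obtain a $\sqrt n$ lower bound for every class of infinite Littlestone dimension (Theorem 3). When both explanations can keep branching on common covariates, no estimator improves on the raw labels (Theorem 4). The twin dimension measures how long this joint branching can continue. If it is finite, a minimum-distance estimator has error $O(\sqrt{n\log n})$, even when ERM has linear error (Theorem 2). Theorem 5 combines these results. It answers the first part of the question in all three models that we consider, and the second part for adaptive realizable environments.

We give three applications. Section 3.3 shows that unions of $k$ intervals have rate $\sqrt{kn}$, up to a logarithmic factor. Section 4 shows that the raw labels are minimax for halfplanes, even with a fixed target. Section 5 proves the analogous statement for unrestricted linear regression in dimension two. It also shows that divergence of the smallest eigenvalue of the Gram matrix does not guarantee that any consistent estimator exists.

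## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$, $\oplus$ for addition modulo two, and $d_H$ for Hamming distance. Logarithms are natural. Fix a nonempty class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ and a noise rate $\eta\in(0,1/2)$, and set
$$\beta:=1-2\eta,\qquad v:=\eta(1-\eta).$$
A labeling $z$ of $x_1,\dots,x_n$ is *realizable* if $z_t=f(x_t)$ for all $t$ and some $f\in\mathcal F$.

In the fixed-design problem, one observes $Y_t=f(x_t)\oplus N_t$ with independent $N_t\sim\mathrm{Ber}(\eta)$. ERM returns a realizable labeling closest to $Y$. By Sauer's lemma and a union bound, it makes $O(\mathrm{VC}(\mathcal F)\log n/\beta^2)$ errors in expectation.

A *Littlestone tree* is a complete binary tree whose internal nodes carry points of $\mathcal X$ and whose two outgoing edges carry the labels $0$ and $1$. It is shattered if every root-to-leaf path is realizable. The Littlestone dimension $\mathrm{Ldim}(\mathcal F)$ is the supremum of the depths of shattered trees [7]. We use two known facts.

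**Theorem 1 (Sequential covers [3] and thresholds [8, 9]).**

(a) *If $\mathrm{Ldim}(\mathcal F)=L<\infty$, there are at most $(n+1)^L$ rules, each producing its $t$-th bit from $x_1,\dots,x_t$, such that every realizable labeling of every sequence of length $n$ is the output of some rule.*

(b) *$\mathrm{Ldim}(\mathcal F)=\infty$ if and only if, for every $M$, there are $x_1,\dots,x_M\in\mathcal X$ and $f_0,\dots,f_M\in\mathcal F$ with $f_j(x_i)=\mathbf 1\{i\le j\}$.*

## 3 General Minimax Bounds for Adaptive Designs

### 3.1 Adaptive setting and twin dimension

At round $t$, an environment chooses a covariate $X_t$ and a clean label $Z_t$, using the past and private randomness. The labels $Z_1,\dots,Z_t$ must remain realizable on $X_1,\dots,X_t$. The response is
$$Y_t=Z_t\oplus N_t,$$
where $N_t\sim\mathrm{Ber}(\eta)$ is independent of everything drawn earlier. To avoid measurability questions, the environment's random choices are discrete.

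The estimator knows $\mathcal F$ and $\eta$. It observes $(X_t,Y_t)_{t\le n}$ and returns any $\widehat Z\in\{0,1\}^n$. Its risk is $\mathbb E\,d_H(\widehat Z,Z)$.

An environment has a *fixed target* if $Z_t=f(X_t)$ for some $f\in\mathcal F$ chosen in advance. It is then specified by $f$ and a policy $\pi$ that selects $X_t$ from earlier observations and private randomness. We consider three minimax risks:
$$
R_n^{\rm kn}:=\sup_\pi\inf_{\widehat Z}\sup_f\mathbb E\,d_H,\qquad
R_n^{\rm fix}:=\inf_{\widehat Z}\sup_{\pi,f}\mathbb E\,d_H,\qquad
R_n^{\rm adv}:=\inf_{\widehat Z}\sup_{\text{environments}}\mathbb E\,d_H .
$$
In the first, the estimator knows the policy. The second requires one estimator to work for all policies, as an offline oracle must. The third allows the adversary of the mistake-bound model [7], which need not commit to a target. Since $\widehat Z=Y$ is always available,
$$R_n^{\rm kn}\le R_n^{\rm fix}\le R_n^{\rm adv}\le\eta n. \tag{1}$$

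**Twin dimension.** A *twin tree* is a complete ternary tree. Each internal node carries a point $x\in\mathcal X$ and a bit $c$, and its outgoing edges carry the label pairs
$$(0,1),\qquad(1,0),\qquad(c,c).$$
The tree is shattered if, for every root-to-leaf path, there are $f,g\in\mathcal F$ such that $(f(x),g(x))$ equals the chosen pair at every node on the path. The *twin dimension* $\mathrm{Tdim}(\mathcal F)$ is the supremum of the depths of shattered twin trees.

A shattered set yields a shattered twin tree. Deleting the $(c,c)$ edges and keeping first coordinates turns a shattered twin tree into a shattered Littlestone tree. Hence
$$\mathrm{VC}(\mathcal F)\le\mathrm{Tdim}(\mathcal F)\le\mathrm{Ldim}(\mathcal F).$$

### 3.2 Upper and lower bounds

Finite twin dimension lets us predict how two hypotheses compare, even when neither can be predicted individually. Define three sets of label pairs:
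$$A_+:=\{(z,z'):z\le z'\},\qquad A_-:=\{(z,z'):z\ge z'\},\qquad A_\times:=\{(z,z'):z\ne z'\}.$$
A *comparison rule* $e$ produces a symbol $e_t\in\{+,-,\times\}$ from $x_1,\dots,x_t$.

**Lemma 1.** *Suppose that $D=\mathrm{Tdim}(\mathcal F)$ satisfies $1\le D\le n$. There is a set $\mathcal E$ of at most $(4en/D)^D$ comparison rules with the following property. For every $x_1,\dots,x_n$ and $f,g\in\mathcal F$, some rule in $\mathcal E$ satisfies $(f(x_t),g(x_t))\in A_{e_t}$ for all $t$.*

Assign to the symbols the scores
$$\varphi_+(y,z):=y-\eta-\beta z,\qquad\varphi_-:=-\varphi_+,\qquad\varphi_\times(y,z):=(y\oplus z)-\eta .$$
Each score has mean zero at the clean label. Let a bar exchange $+$ and $-$ and fix $\times$. Direct substitution gives
$$\varphi_a(y,z)+\varphi_{\bar a}(y,z')=\beta\,\mathbf 1\{z\ne z'\}\qquad\text{for all }y\in\{0,1\},\ (z,z')\in A_a. \tag{2}$$
Thus two distant realizable labelings cannot both have small scores under every rule. Our estimator minimizes
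$$\Phi(z):=\max_{e\in\mathcal E\cup\bar{\mathcal E}}\ \sum_{t=1}^n\varphi_{e_t}(Y_t,z_t) \tag{3}$$
over the realizable labelings of $X_1,\dots,X_n$.

**Theorem 2 (Twin-dimension upper bound).** *If $1\le D=\mathrm{Tdim}(\mathcal F)\le n$, then*
$$R_n^{\rm adv}\le\frac1\beta\sqrt{2nD\log(8en/D)}.$$

ERM cannot replace this estimator. If $\mathrm{Ldim}(\mathcal F)\ge n$, a policy can descend a shattered Littlestone tree along the noisy labels. Then $Y$ is realizable, so ERM returns $Y$ and has risk $\eta n$.

The next theorem shows that the square root is unavoidable outside Littlestone classes. Set $n_0:=\lceil\max\{1/v,\,4v/\beta^2\}\rceil$.

**Theorem 3 (Square-root lower bound).** *If $\mathrm{Ldim}(\mathcal F)=\infty$ and $n\ge n_0$, then*
$$R_n^{\rm kn}\ge\frac{\sqrt{vn}}{400\,\beta}.$$

The policy in the proof searches for a random threshold at an extreme posterior quantile. About $\sqrt n$ clean labels equal one, but the responses cannot be reliably distinguished from pure noise.

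On a twin tree, the two explanations can be made exactly indistinguishable.

**Theorem 4 (Minimaxity of the raw labels).** *If $n\le\mathrm{Tdim}(\mathcal F)$, then $R_n^{\rm adv}=\eta n$.*

These bounds give the following classification. Its constants may depend on $\mathcal F$ and $\eta$.

**Theorem 5 (Classification of rates).** *Every class satisfies exactly one row of the following table as $n\to\infty$.*

| Class | $R_n^{\rm kn}$ and $R_n^{\rm fix}$ | $R_n^{\rm adv}$ |
|---|---|---|
| $\mathcal F$ finite | $O(1)$ | $O(1)$ |
| $\mathcal F$ infinite, $\mathrm{Ldim}<\infty$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| $\mathrm{Ldim}=\infty$, $\mathrm{Tdim}<\infty$ | $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$ | $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$ |
| $\mathrm{Tdim}=\infty$ | $\Omega(\sqrt n)$ | exactly $\eta n$ |

*In particular, each of the three risks is $o(\sqrt n)$ if and only if $\mathrm{Ldim}(\mathcal F)<\infty$.*

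The scores in (3) use the exact noise rate. Without this knowledge, the square-root regime disappears.

**Corollary 1 (Unknown noise rate).** *Suppose that the estimator knows only that the noise rate is at most $\eta$, so that the innermost supremum in each risk also ranges over the rate. The first two rows of Theorem 5 are unchanged. If $\mathrm{Ldim}(\mathcal F)=\infty$, all three risks lie between $\eta n/4$ and $\eta n$.*

### 3.3 Application: Thresholds and unions of intervals

Piecewise-constant classifiers on the line belong to the third row of Theorem 5.

**Corollary 2.** *There are universal constants $c,C>0$ such that each of the three risks $R_n$ satisfies the following bounds.*

(a) *For thresholds $x\mapsto\mathbf 1\{x\le\theta\}$ on $\mathbb R$ and $n\ge n_0$,*
$$\frac{\sqrt{vn}}{400\beta}\le R_n\le\frac{2\sqrt{vn}}{\beta}.$$

(b) *Unions of at most $k$ intervals have twin dimension at most $4k+1$. For $n\ge kn_0$,*
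$$\frac{c\sqrt{vkn}}{\beta}\le R_n\le\frac{C\sqrt{kn\log(en/k)}}{\beta}.$$

Thus, for fixed $\eta$, the joint dependence on $n$ and $D$ in Theorem 2 is optimal up to the logarithm.

## 4 Application: Halfspaces with a fixed target

For standard multivariate classes, linear error does not require an environment that delays its choice of target. Given $\mathcal F$, define on $\mathcal X^2$ the class
$$\mathcal F^{(2)}:=\{(x^1,x^2)\mapsto f(x^b):f\in\mathcal F,\ b\in\{1,2\}\}.$$
It adds one unknown bit to the model, namely which of two features is relevant.

**Theorem 6 (Fixed-target lower bounds).**

(a) *If $n\le\mathrm{Ldim}(\mathcal F)$, then $R_n^{\rm fix}(\mathcal F^{(2)})=\eta n$. In particular, $R_n^{\rm fix}=\eta n$ for every $n$ for decision stumps and for halfplanes in $\mathbb R^2$.*

(b) *For affine halfspaces in $\mathbb R^3$, $R_n^{\rm kn}\ge\eta(1-\eta)n$ for every $n$.*

All these geometric classes have fixed-design risk $O(\log n)$. Part (b) shows that the risk can be linear even when the estimator knows the sampling policy.

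## 5 Application: Linear regression with Gaussian noise

Let $Y_t=\langle\theta,X_t\rangle+\varepsilon_t$, where $\theta\in\mathbb R^d$ is fixed, a policy chooses $X_t\in\mathbb R^d$ from earlier observations, and the $\varepsilon_t$ are independent standard Gaussians. The loss of an estimate $\widehat\mu\in\mathbb R^n$ is $\sum_t(\widehat\mu_t-\langle\theta,X_t\rangle)^2$. Define $R_n^{\rm fix}$ and $R_n^{\rm kn}$ as before, without norm constraints.

On every fixed design, least squares has risk at most $d$, regardless of scale. No estimator extends this guarantee to adaptive designs.

**Theorem 7 (In-sample risk of adaptive linear regression).**

(a) *If $d\ge2$, then $R_n^{\rm fix}=n$, which is attained by $\widehat\mu=Y$.*

(b) *If $d\ge3$, then $R_n^{\rm kn}\ge(n-1)/4$.*

We next consider consistency. Let $V_n:=\sum_{t\le n}X_tX_t^\top$. On fixed designs, $\lambda_{\min}(V_n)\to\infty$ implies consistency of least squares [10]. Lai and Wei [11] showed that least squares can fail under this condition on an adaptive design. Their example is a Robbins–Monro recursion driven by noise. For a recursion of this form, we show that every estimator fails.

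**Theorem 8 (Nonexistence of a consistent estimator).** *Let $d=2$, and use the known deterministic policy*
$$X_t=(1,U_t),\qquad U_1=0,\qquad U_{t+1}=U_t-\frac{Y_t}{t+1}.$$
*For every $\theta\in\mathbb R^2$, $\lambda_{\min}(V_n)\to\infty$ almost surely. However, no sequence of estimators converges in probability to $\theta$ for every $\theta\in\mathbb R^2$.*

## 6 Related Work

Ben-David, Pál, and Shalev-Shwartz [3] introduced the covers in Theorem 1(a) and obtained logarithmic online bounds under label noise. The upper bounds in the first two rows of Theorem 5 are standard consequences of such covers. The logarithmic lower bound combines Fano's inequality with a Ramsey argument of the kind used by Li et al. [12]. Our contribution is the behavior beyond these rows.

Foster et al. [2] study how to convert offline oracles into online estimators, whereas we study when the oracles exist. Recovering a sequence observed through a known channel is also the subject of discrete denoising [13], in a setting without adaptively chosen covariates.

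Several techniques used here come from earlier work. Lemma 1 adapts the standard optimal algorithm [7] and the expert construction of [3]. Trees with more than two branches also appear in list online classification [14]. The estimator (3) follows the minimum-distance principle of Yatracos [15].

Our known-policy constructions use the feedback codes of Horstein [16] and Schalkwijk and Kailath [17]. The scaling in Theorem 3 is the square-root law of covert communication [18]. Conditionally exchangeable pairs of real and ghost observations are used to prove upper bounds in [5, 19]. In Theorem 4, such a pair also determines the future covariates and yields a lower bound.

For linear regression, the bounds in [11, 20] contain a logarithm of the size of the Gram matrix. Lattimore [21] gives adaptive lower bounds for least squares. Chen et al. [22] show that the self-normalized statistic, which is the in-sample loss of least squares, has no nontrivial scale-invariant bound for $d\ge2$. Khamaru et al. [23] prove minimax lower bounds of order $d\log n$ for the normalized error of a linear functional. Theorem 7 gives linear lower bounds for all estimators.

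For a given policy and Gaussian noise, Bayesian arguments show that $\lambda_{\min}(V_n)\to\infty$ implies consistency outside a Lebesgue-null set of parameters [24, 25]. Theorem 8 shows that no choice of estimator can remove this exceptional set in general.

## 7 Conclusion and Limitations

Offline estimation retains its logarithmic rate under adaptive designs exactly for Littlestone classes. With a known noise rate, a larger family admits a square-root rate. Against adaptive realizable environments, the twin dimension separates this family from the classes for which the raw labels are minimax.

Two gaps remain. First, the third row of Theorem 5 is determined only up to a factor $\sqrt{\log n}$. Second, for a fixed target and a known noise rate, we have not characterized all classes with sublinear risk. Finite twin dimension is sufficient in that model, but Appendix E shows that it is not necessary. In addition, our estimator need not be computationally efficient, and Theorem 7 uses covariates of exponentially varying scale.

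---

**Appendix organization.** Appendix A proves the general bounds and the classification. Appendices B, C, and D treat intervals, halfspaces, and linear regression. Appendix E separates fixed targets from adaptive realizable environments. All lower bounds are averages over finitely or continuously many environments, so it suffices to prove them for deterministic estimators.

## A Proofs of the general bounds

### A.1 Proof of Lemma 1

For $V,V'\subseteq\mathcal F$, let $T(V,V')$ be the largest depth of a twin tree shattered by pairs in $V\times V'$. Set $T(V,V')=-1$ if either set is empty. Write $V_{x,z}:=\{f\in V:f(x)=z\}$.

Suppose that $T(V,V')=k\ge0$. For $x\in\mathcal X$, consider
$$S:=\{(z,z'):T(V_{x,z},V'_{x,z'})=k\}.$$
If $(1,0)\notin S$, then $S\subseteq A_+$. If $(0,1)\notin S$, then $S\subseteq A_-$. Otherwise, $S$ contains no pair $(c,c)$, since three trees of depth $k$ could then be joined at $x$ to give depth $k+1$. In this case $S\subseteq A_\times$.

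We may therefore fix a symbol $a(V,V',x)$ such that restricting to any pair outside $A_{a(V,V',x)}$ decreases $T$. If $V$ or $V'$ is empty, choose the symbol arbitrarily.

A rule is indexed by a set $J\subseteq[n]$ with $|J|\le D$ and by pairs $(z_t,z'_t)$ for $t\in J$. It starts from $V=V'=\mathcal F$.

- At $t\notin J$, it outputs $a(V,V',x_t)$ and keeps its state.
- At $t\in J$, it outputs a symbol whose set contains $(z_t,z'_t)$, and replaces its state by $(V_{x_t,z_t},V'_{x_t,z'_t})$.

The number of rules is at most $\sum_{i\le D}\binom ni4^i\le(4en/D)^D$.

Given $f,g$ and a covariate sequence, run this procedure with an update exactly when $(f(x_t),g(x_t))\notin A_{a(V,V',x_t)}$, using that pair. Each update decreases $T$. Moreover, $T\ge0$ throughout, because $(f,g)\in V\times V'$. Hence there are at most $D$ updates, and the run coincides with one of the rules. That rule is correct at every round. ∎

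### A.2 Proof of Theorem 2

Let $\widehat Z$ minimize (3). Both $Z$ and $\widehat Z$ are realizable, so Lemma 1 gives a rule with $(Z_t,\widehat Z_t)\in A_{e_t}$ for all $t$. Summing (2) yields
$$\beta\,d_H(Z,\widehat Z)\le\Phi(Z)+\Phi(\widehat Z)\le2\Phi(Z). \tag{4}$$
At the clean labels,
$$\varphi_+(Y_t,Z_t)=(1-2Z_t)(N_t-\eta),\qquad\varphi_\times(Y_t,Z_t)=N_t-\eta. \tag{5}$$
For each fixed rule, the total score is thus $\sum_ts_t(N_t-\eta)$, where $s_t\in\{-1,1\}$ is determined before $N_t$. By Hoeffding's lemma, its moment generating function at $\lambda$ is at most $\exp(\lambda^2n/8)$. Jensen's inequality gives
$$\mathbb E\,\Phi(Z)\le\inf_{\lambda>0}\Big\{\frac{\log(2|\mathcal E|)}\lambda+\frac{\lambda n}8\Big\}=\sqrt{\frac n2\log(2|\mathcal E|)}.$$
Combine this with (4) and $2|\mathcal E|\le(8en/D)^D$. ∎

### A.3 Proof of Theorem 3

**The quantile policy.** Fix $p\in(0,1)$ and let $\Theta\sim\mathrm{Unif}[0,1]$. At round $t$, query the point $X_t=m(Y_{<t})$ satisfying
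$$\Pr(\Theta\ge X_t\mid Y_{<t})=p,$$
and let $Z_t=\mathbf 1\{X_t\le\Theta\}$. The posterior has a positive density on $[0,1]$ after every response string. Hence $m(Y_{<t})\in(0,1)$ is uniquely defined. This is a deterministic policy, and it can be run with any target.

The policy has finitely many possible queries, say $u_1<\dots<u_M$. Identify them with the points in Theorem 1(b). Every threshold restricted to these queries is then realized in $\mathcal F$, and so is the zero function.

Let $P_1$ be the law with the random threshold, and let $P_0$ be the law with the zero target. The data are a function of $Y$. The responses are i.i.d. $\mathrm{Ber}(\eta)$ under $P_0$ and i.i.d. $\mathrm{Ber}(q)$ under $P_1$, where $q:=\eta+\beta p$.

Put $\Lambda:=P_0(Y)/P_1(Y)$ and $K:=\sum_tZ_t$, so that $\mathbb E_1K=pn$. The average of the two risks of any estimator is at least
$$\frac12\,\mathbb E_1\sum_t\big[\Lambda\widehat Z_t+Z_t(1-\widehat Z_t)\big]\ge\frac12\,\mathbb E_1\big[K\min\{1,\Lambda\}\big]. \tag{6}$$

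**The likelihood ratio.** Choose $p:=\beta^{-1}\sqrt{v/n}$, which is at most $1/2$ because $n\ge n_0$. Then
$$\mathbb E_1[\Lambda^{-1}]=\Big(1+\frac{(q-\eta)^2}{v}\Big)^n=\Big(1+\frac1n\Big)^n\le e.$$
With $\lambda:=1/(32e)$, Markov's inequality gives $P_1(\Lambda<\lambda)\le1/32$.

**The number of positive labels.** By (5),
$$\beta K=\sum_t(Y_t-\eta)-\sum_t(1-2Z_t)(N_t-\eta).$$
The second sum is a martingale with second moment $nv$. Since $q(1-q)\le v+\sqrt{v/n}\le2v$, the first sum has second moment
$$nq(1-q)+n^2(q-\eta)^2\le3nv.$$
Using $\beta\,\mathbb E_1K=\sqrt{nv}$, we obtain $\mathbb E_1K^2\le(1+\sqrt3)^2(\mathbb E_1K)^2\le8(\mathbb E_1K)^2$.

The Cauchy–Schwarz inequality now gives $\mathbb E_1[K\mathbf 1\{\Lambda<\lambda\}]\le\mathbb E_1K/2$. Therefore (6) is at least
$$\frac\lambda4\,\mathbb E_1K=\frac{\sqrt{nv}}{128e\,\beta}\ge\frac{\sqrt{nv}}{400\beta}.$$
The policy is the same for every target, so this bounds $R_n^{\rm kn}$. ∎

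### A.4 Proof of Theorem 4

Define a law $\nu_0$ on triples of bits as follows.

| $(z^1,z^2,y)$ | $(1,0,1)$ | $(1,0,0)$ | $(0,1,1)$ | $(0,1,0)$ | $(0,0,0)$ |
|---|---|---|---|---|---|
| Probability | $\eta(1-\eta)$ | $\eta^2$ | $\eta(1-\eta)$ | $\eta^2$ | $1-2\eta$ |

Let $\nu_1$ be its image when all three bits are complemented. Under $\nu_c$, the pair $(z^1,z^2)$ lies in $\{(0,1),(1,0),(c,c)\}$, and
$$\Pr(y\ne z^b\mid z^b)=\eta\quad(b=1,2),\qquad\Pr(z^1\ne z^2)=2\eta. \tag{7}$$

Take a shattered twin tree of depth $n$. For $b\in\{1,2\}$, environment $b$ starts at the root. At a node labeled $(x,c)$, it proceeds in three steps.

1. It draws $Z_t^b$ from the $b$-th marginal of $\nu_c$ and plays $(X_t,Z_t)=(x,Z_t^b)$.
2. After seeing $Y_t$, it draws a ghost label $Z_t^{3-b}$ from $\nu_c$ conditioned on $(Z_t^b,Y_t)$.
3. It follows the edge $(Z_t^1,Z_t^2)$.

Both environments keep their clean labels realizable, because the tree is shattered.

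By (7), the triple $(Z_t^1,Z_t^2,Y_t)$ has conditional law $\nu_c$ in both environments. The whole process $(X,Z^1,Z^2,Y)$ therefore has the same law in both. The sum of the two risks is
$$\mathbb E\big[d_H(\widehat Z,Z^1)+d_H(\widehat Z,Z^2)\big]\ge\mathbb E\,d_H(Z^1,Z^2)=2\eta n.$$
Together with (1), this proves the theorem. ∎

### A.5 Proof of Theorem 5

The last two rows follow from Theorems 2–4 and (1). It remains to prove the first two.

**Upper bounds.** Take $M$ rules that reproduce all realizable labelings. We can take $M=|\mathcal F|$ for a finite class, and $M\le(n+1)^L$ under Theorem 1(a). For an ordered pair of rules, with outputs $r_t$ and $r'_t$, put
$$J:=\{t:r_t=Z_t\ne r'_t\},\qquad W_{r,r'}:=\prod_{t\in J}\frac{\omega^{2N_t-1}}{2\sqrt v},\qquad\omega:=\sqrt{\frac{1-\eta}\eta}.$$
Whether $t\in J$ is determined before $N_t$. Each factor has conditional mean at most one for every noise rate at most $\eta$. Hence $\mathbb EW_{r,r'}\le1$.

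Let $\widehat Z$ be the ERM labeling, and consider rules reproducing $(Z,\widehat Z)$. Then $|J|=d_H(Z,\widehat Z)$, and the optimality of $\widehat Z$ gives $\sum_{t\in J}(2N_t-1)\ge0$. Since $4v=1-\beta^2$,
$$\sum_{r,r'}W_{r,r'}\ge\exp\big(\beta^2d_H(Z,\widehat Z)/2\big).$$
Jensen's inequality yields $R_n^{\rm adv}\le4\beta^{-2}\log M$.

**Extraction of singletons.** Suppose that $\mathcal F$ is infinite and $\mathrm{Ldim}(\mathcal F)<\infty$. Start with $V_0=\mathcal F$. Choose a point $x_i$ on which $V_{i-1}$ disagrees, and a bit $c_i$ such that $V_i:=\{f\in V_{i-1}:f(x_i)=c_i\}$ is infinite. Choose $f_i\in V_{i-1}\setminus V_i$. Then $f_i(x_i)\ne c_i$, and $f_j(x_i)=c_i$ for $j>i$.

By Ramsey's theorem, we may pass to an infinite subsequence on which $c_i=c$ for all $i$ and $f_j(x_i)=c'$ for all $j<i$. If $c'\ne c$, the class contains arbitrarily large threshold families, contradicting Theorem 1(b). Thus $f_j(x_i)\ne c$ exactly when $i=j$.

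**Logarithmic lower bound.** Let
$$M:=\lfloor\sqrt n\rfloor,\qquad\delta:=\mathrm{KL}(\mathrm{Ber}(1-\eta)\,\|\,\mathrm{Ber}(\eta)),\qquad m:=\Big\lfloor\frac{\log M}{4\delta}\Big\rfloor.$$
For large $n$, we have $M\ge16$ and $Mm\le n$. Query each of $x_1,\dots,x_M$ exactly $m$ times, and use $x_{M+1}$ in the remaining rounds. Choose the target uniformly from $f_1,\dots,f_M$.

Each response law has divergence $m\delta$ from the law in which all clean labels equal $c$. The mutual information between target and data is therefore at most $m\delta\le(\log M)/4$. By Fano's inequality, every decoder errs with probability at least $1/2$. Distinct labelings are at distance $2m$, so every estimator has risk at least $m/2=\Omega(\log n)$. ∎

### A.6 Proof of Corollary 1

The upper bounds in Appendix A.5 hold for every noise rate at most $\eta$. The lower bound there uses the rate $\eta$, which is still allowed.

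Suppose that $\mathrm{Ldim}(\mathcal F)=\infty$. Use the quantile policy designed for noise rate $\eta/2$, with $p=\eta/(2(1-\eta))$. Under the random threshold with rate $\eta/2$, the responses are i.i.d. $\mathrm{Ber}(\eta)$. The same is true under the zero target with rate $\eta$. Thus (6) holds with $\Lambda=1$, giving risk at least $pn/2\ge\eta n/4$. The estimator $\widehat Z=Y$ gives the upper bound. ∎

## B Proof of Corollary 2

**Thresholds.** The lower bound is Theorem 3. The realizable labelings of any sequence form a chain, so their Hamming distances equal the differences between their numbers of ones.

Let $K=\sum_tZ_t$ and $\widehat K=\beta^{-1}\sum_t(Y_t-\eta)$. By (5), $\mathbb E(\widehat K-K)^2=nv/\beta^2$. Return the realizable labeling whose number of ones is closest to $\widehat K$. Its error is at most $2|\widehat K-K|$, which proves (a).

**Upper bound for intervals.** Consider a shattered twin tree of depth $D$. The points along each path are distinct, because a repeated point would allow only one outgoing pair.

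Descend the tree. At each node, choose a pair different from those assigned to the nearest earlier points on its left and right. This is possible because there are three edges. At the end, consecutive points in the order of $\mathbb R$ carry different pairs. Each of the two realizing functions changes value at most $2k$ times, so $D-1\le4k$. Since $n_0\ge5$, we have $D\le n$, and Theorem 2 applies.

**Lower bound for intervals.** Run independent copies of the construction in Appendix A.3 on $k$ disjoint intervals, for $\lfloor n/k\rfloor\ge n_0$ rounds each. In each copy, independently choose the zero target or the random threshold with equal probabilities. Spend any remaining rounds outside these intervals.

The combined target is a union of at most $k$ intervals. By independence, the Bayes risks of the copies add, giving at least $k\sqrt{v\lfloor n/k\rfloor}/(400\beta)$. ∎

## C Proof of Theorem 6

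### C.1 Unknown policy

Take a shattered Littlestone tree of depth $n$ for $\mathcal F$. Let $x(u)$ be the point reached by the prefix $u$, and let $f_z$ realize the path $z\in\{0,1\}^n$. Form a twin tree with $c=0$ at every node, placing $(x(u^1),x(u^2))$ at the node reached by the two label prefixes $u^1,u^2$. It is shattered by $\mathcal F^{(2)}$.

Use the environments of Appendix A.4. Since $c=0$ throughout, the clean label $Z_t^b$ in environment $b$ is $\mathrm{Ber}(\eta)$, independently of the past. We may therefore draw the whole string $Z^b$ before round one. Conditional on this string, the environment consists of a policy and the fixed target $(x^1,x^2)\mapsto f_{Z^b}(x^b)$.

Each environment is thus a mixture of fixed-target environments, so the lower bound $\eta n$ applies to $R_n^{\rm fix}$. For the geometric claims, take $\mathcal F$ to be thresholds and use monotonicity of the risk in the class. ∎

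### C.2 Known policy

Let $m$ be the quantile policy with $p=1/2$. Its responses under the random threshold are uniform on $\{0,1\}^n$. In that experiment, define
$$h_t(y):=\Pr(N_t=1\mid Y=y).$$
The average of $h_t$ over $\{0,1\}^n$ is $\eta$.

Our policy draws independent fair signs $\sigma_t$. It sets $Y'_t=Y_t$ when $\sigma_t=1$ and $Y'_t=1-Y_t$ otherwise, and it queries
$$X_t=\big(m(Y_{<t}),\ \sigma_t\,m(Y'_{<t}),\ \sigma_t\big).$$
Draw $\Theta\sim\mathrm{Unif}[0,1]$, and choose with equal probabilities between the targets
$$f_A(x)=\mathbf 1\{x_1\le\Theta\},\qquad f_B(x)=\mathbf 1\{x_2\le\Theta x_3\}.$$

Under $f_A$, the triple $(\Theta,N,Y)$ is a run of the median policy and is independent of $\sigma$. Under $f_B$, almost surely $Y'_t=\mathbf 1\{m(Y'_{<t})\le\Theta\}\oplus N_t$. Hence $(\Theta,N,Y')$ is such a run and is independent of $\sigma$.

In both cases, $Y$ and $Y'$ are independent uniform strings, and together they are equivalent to the data. The two cases consequently remain equally likely given the data. Writing $h=h_t(Y)$ and $h'=h_t(Y')$, the posterior probability of $N_t=1$ is $(h+h')/2$.

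Estimating $Z_t$ is equivalent to estimating $N_t$. The conditional Bayes error is therefore
$$\min\Big\{\frac{h+h'}2,\ 1-\frac{h+h'}2\Big\}\ge\frac{h(1-h')+h'(1-h)}2 .$$
The variables $h$ and $h'$ are independent with mean $\eta$, so the right side has mean $\eta(1-\eta)$. Sum over $t$. ∎

## D Linear regression proofs

### D.1 Proof of Theorem 7(a)

It suffices to take $d=2$. Fix $\tau>0$ and $\rho>1$, and put $\kappa:=\tau^2/(1+\tau^2)$. For $z\in\mathbb R^n$, define
$$\vartheta(z):=\sum_{s=1}^n\rho^{-s}z_s,\qquad P_t(z):=\sum_{s<t}\rho^{t-s}z_s,\qquad r_t(z):=\sum_{s>t}\rho^{t-s}z_s .$$
Then $\rho^t\vartheta(z)=P_t(z)+z_t+r_t(z)$.

We construct two experiments that generate vectors $z,z'$ with
$$X_t=\big(\rho^t,\ P_t(z)-P_t(z')\big),\qquad z_t+z'_t=2\kappa\big(Y_t-P_t(z)\big). \tag{8}$$

- In experiment $A$, draw $z\sim\mathcal N(0,\tau^2I)$ in advance and set $\theta=(\vartheta(z),0)$. After round $t$, define $z'_t$ by (8).
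- In experiment $B$, draw $z'\sim\mathcal N(0,\tau^2I)$ in advance and set $\theta=(\vartheta(z'),1)$. After round $t$, define $z_t$ by (8).

Given its initial draw, each experiment has a fixed parameter and a deterministic policy. By (8), the data are the same function of $(z,z')$ in both. The clean responses are
$$\mu_t^A=P_t(z)+z_t+r_t(z),\qquad\mu_t^B=P_t(z)+z'_t+r_t(z').$$

In $A$, we have $z'_t=2\kappa(z_t+r_t(z)+\varepsilon_t)-z_t$. The same equation holds in $B$ with $z$ and $z'$ exchanged. Thus $(z,z')$ has nondegenerate Gaussian densities $p_A$ and $p_B$. Since $\|u-a\|^2+\|u-b\|^2\ge\|a-b\|^2/2$, averaging the two risks gives
$$R_n^{\rm fix}\ge\frac14\int\min\{p_A,p_B\}\,\big\|z+r(z)-z'-r(z')\big\|^2\,dz\,dz'. \tag{9}$$

As $\rho\to\infty$, the linear map $r$ tends to zero. In the limit of $A$, the pairs $(z_t,z'_t)$ are independent across $t$, with $z'_t=(2\kappa-1)z_t+2\kappa\varepsilon_t$. Our choice of $\kappa$ gives
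$$\operatorname{Var}(z'_t)=\tau^2,\qquad\mathbb E(z_t-z'_t)^2=4\kappa.$$
This centered Gaussian law is invariant under exchanging $z$ and $z'$. Hence $p_A$ and $p_B$ converge pointwise to the same density.

Fatou's lemma in (9) gives $R_n^{\rm fix}\ge n\kappa$. Letting $\tau\to\infty$ gives $R_n^{\rm fix}\ge n$. The estimator $\widehat\mu=Y$ has risk $n$. ∎

### D.2 Proof of Theorem 7(b)

Take $d=3$, and let $g_t:=2^{(t-1)/2}$, $\sigma_t:=(-1)^t$, and $m_0=m'_0=0$. The policy queries
$$X_t=\big(g_t,\ \sigma_tg_t,\ g_tm_{t-1}-\sigma_tg_tm'_{t-1}\big).$$
It then computes
$$I_t:=Y_t-g_tm_{t-1},\qquad m_t:=m_{t-1}+\frac{I_t}{2g_t},\qquad m'_t:=m'_{t-1}+\frac{\sigma_tI_t}{2g_t}.$$
Draw $\Theta\sim\mathcal N(0,1)$, and choose with equal probabilities between $\theta_A=(\Theta,0,0)$ and $\theta_B=(0,\Theta,1)$.

By induction using the Gaussian posterior formula, the posterior of $\Theta$ before round $t$ is $\mathcal N(m_{t-1},g_t^{-2})$ in case $A$ and $\mathcal N(m'_{t-1},g_t^{-2})$ in case $B$. In both cases, $I_t$ is conditionally $\mathcal N(0,2)$. The data therefore have the same law, and the two cases remain equally likely given the data.

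After subtracting $g_tm_{t-1}$, the final posterior means of $\langle\theta,X_t\rangle$ in the two cases are
$$\sum_{s=t}^n\frac{g_tI_s}{2g_s}\qquad\text{and}\qquad\sum_{s=t}^n\frac{\sigma_t\sigma_sg_tI_s}{2g_s}.$$
For $t<n$, their difference is a sum of independent centered terms, one of which is $I_{t+1}/\sqrt2$. Its second moment is thus at least one. The posterior variance of $\langle\theta,X_t\rangle$ is at least one quarter of the squared difference. Summing over $t<n$ gives Bayes risk at least $(n-1)/4$. ∎

### D.3 Proof of Theorem 8

Write $\theta=(\alpha,\gamma)$, so that $Y_t=\alpha+\gamma U_t+\varepsilon_t$.

**Divergence of the smallest eigenvalue.** The series
$$\zeta_t:=\sum_{s\ge t}\frac{\varepsilon_s}{s+1}$$
converges almost surely, and $\operatorname{Var}(\zeta_t)\ge1/(t+1)$. If $C_n$ is the covariance matrix of $(\zeta_1,\dots,\zeta_n)$, then
$$\mathbb E\exp\Big(-\sum_{t\le n}\zeta_t^2\Big)=\det(I+2C_n)^{-1/2}\le(1+2\operatorname{tr}C_n)^{-1/2}\to0 .$$
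Hence $\zeta\notin\ell_2$ almost surely.

Fix an outcome with these properties, and suppose that $\lambda_{\min}(V_n)\le C$ for all $n$. The nonempty compact sets $\{w:\|w\|=1,\ w^\top V_nw\le C\}$ are nested, so they have a common point $w$. Then $\sum_t(w_1+w_2U_t)^2<\infty$, which forces $w_2\ne0$. Thus $a_t:=U_t-c$ belongs to $\ell_2$ for some real $c$.

Since $a_t\to0$, the recursion gives
$$a_t=\sum_{s\ge t}\frac{Y_s}{s+1}=\sum_{s\ge t}\frac{(\alpha+\gamma c)+\gamma a_s+\varepsilon_s}{s+1}.$$
The series involving $a_s$ and $\varepsilon_s$ converge, so $\alpha+\gamma c=0$. Consequently,
$$\zeta_t=a_t-\gamma\sum_{s\ge t}\frac{a_s}{s+1}.$$
The map $b\mapsto(\sum_{s\ge t}b_s/s)_t$ is the adjoint of the Cesàro averaging operator, and is bounded on $\ell_2$ by Hardy's inequality. Applying it to $|a|$ shows that $\zeta\in\ell_2$, a contradiction. Since $\lambda_{\min}(V_n)$ is nondecreasing, it tends to infinity.

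**Failure of consistency.** Let $P_n$ be the law of $(Y_1,\dots,Y_n)$ under $\theta=(0,0)$. These responses are independent standard Gaussians.

Let $Q_n$ be their law when $\gamma=1$ and $\alpha\sim\mathcal N(0,1)$. By induction, the posterior of $\alpha$ before round $t$ is $\mathcal N(-U_t,1/t)$. The responses under $Q_n$ are therefore independent, with $Y_t\sim\mathcal N(0,1+1/t)$. It follows that
$$\mathrm{KL}(Q_n\|P_n)=\frac12\sum_{t\le n}\Big(\frac1t-\log\Big(1+\frac1t\Big)\Big)\le\frac14\sum_{t\ge1}\frac1{t^2}<\frac12 .$$
The covariates are functions of the responses. By Pinsker's inequality, every estimator $\widehat\gamma_n$ satisfies
$$P_n(\widehat\gamma_n>1/2)+Q_n(\widehat\gamma_n\le1/2)\ge1/2 .$$
Consistency at $(0,0)$ would make the first term tend to zero. Consistency at every $(\alpha,1)$ would make the second tend to zero, by dominated convergence. This is a contradiction. ∎

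## E Fixed targets with infinite twin dimension

This appendix shows that Theorem 4 cannot be extended to $R_n^{\rm fix}$ for every class.

**Proposition 1.** *There is a class with $\mathrm{Tdim}(\mathcal F)=\infty$ and*
$$R_n^{\rm fix}\le\beta^{-1}\sqrt{2n\log(48(n+1))}.$$

*Proof.* Let $\mathcal X$ be the set of finite words over $\{1,2,3\}$, and write $\preceq$ for the prefix relation. For an infinite word $p$ and $b\in\{1,2\}$, define $f_{p,b}(x):=\mathbf 1\{xb\preceq p\}$. Label the edges that append $1,2,3$ by $(1,0),(0,1),(0,0)$, respectively. The pairs $(f_{p,1},f_{p,2})$ shatter this tree to every depth.

For the upper bound, we allow comparison rules to receive an infinite word $w$ as an additional input. A rule is indexed by $b,b',i\in\{1,2\}$, $j\in\{1,2,3\}$, and $\tau\in[n+1]$, so there are $24(n+1)$ rules. When $\tau\le n$, put $u:=x_\tau j$.

- For $t<\tau$, it outputs $+$ if $f_{w,b}(x_t)\le f_{w,b'}(x_t)$, and $-$ otherwise.
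- For $t\ge\tau$ and $i=1$, it outputs $-$ if $x_tb$ and $u$ are comparable under $\preceq$, and $+$ otherwise.
- For $t\ge\tau$ and $i=2$, it outputs $+$ if $x_tb'$ and $u$ are comparable, and $-$ otherwise.

Consider a pair $(f_{p,b},f_{p',b'})$. Let $\tau$ be the first round at which some word $x_\tau j$ is a prefix of exactly one of $p,p'$. Let $i=1$ if that word is a prefix of $p$, and $i=2$ otherwise. If there is no such round, set $\tau=n+1$.

Before $\tau$, the inputs $w=p$ and $w=p'$ give the same output, and this output is correct for the pair. From round $\tau$ onward, the output does not depend on $w$. To check correctness, suppose that $i=1$. If $x_tb\preceq u$, then $f_{p,b}(x_t)=1$. If $u\preceq x_t$, then $f_{p',b'}(x_t)=0$. If $x_tb$ and $u$ are incomparable, then $f_{p,b}(x_t)=0$. The output is correct in each case, and the case $i=2$ is symmetric.

Score a candidate $f_{p,b}$ as in (3), using these rules and their barred versions with input $w=p$. Return a candidate of minimum score. The preceding paragraph and (2) give (4). The true word is fixed before any noise is drawn, so all rules evaluated at that word are predictable. The maximal inequality in Appendix A.2, applied to $48(n+1)$ rules, completes the proof. ∎
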